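# The Price of Decisiveness in the Assistive Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an assistive multi-armed bandit, a robot chooses the arms and sees only the suggestions of a human, who alone observes the rewards. Experiments with Thompson samplers that average $n$ posterior particles have suggested that less random humans are easier to help. We determine how well such a human can be assisted in a Gaussian bandit with any fixed number of arms. For every $n\ge2$, the optimal Bayesian regret is $(\log T)^{p+o(1)}$, where $p=(\sqrt n+\sqrt{n-1})^2$. Among robots that do not know the horizon, the order $(\log T)^p$ is attained and cannot be improved. A second particle thus raises the exponent from $2$ to $3+2\sqrt2$, and each further particle raises it again. When $n$ is read as a real inverse temperature, there is a threshold at $n=9/8$. Below it, the team matches the order of regret of an optimal learner who sees the rewards. Above it, no robot achieves this.

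## I. Introduction

*Assistance* is the problem of acting for a person whose objective is visible only through their behavior. Chan, Hadfield-Menell, Srinivasa and Dragan [1] introduced the *assistive multi-armed bandit* to study the case where the person is still learning. They proved that a noisily greedy human can be made consistent, and that a win-stay-lose-shift human, whose suggestions encode every reward, can be made optimal. They also varied the randomness of Thompson sampling by averaging $n$ posterior particles per arm. In their Bernoulli experiments at horizon 50, less random humans tended to be easier to assist.

Yet decisiveness also withholds information. Imagine a robot that orders lunch for you. If you occasionally ask for a dish you doubt, the frequency of those requests measures your doubt. If you stop asking altogether, the robot cannot tell a bad dish from one that was unlucky. This raises a question about the family of humans in [1]: *what is the least regret that any robot can achieve with an $n$-particle Thompson sampler?*

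The closest result we know is that of Maran et al. [2], whose learner sees the ranking of the empirical means. This resembles the limit $n=\infty$. They rule out logarithmic instance-dependent regret and attain superlogarithmic regret. Other work infers rewards or beliefs from a learner without choosing the arms [3], [4], [5]. In particular, Petriconi et al. [4] show that inverting a randomized learner becomes ill-conditioned as its choices concentrate. Regret bounds are also known when the assistant can offer payments [6] and when both players' algorithms can be designed [7]. Phan et al. [8] show that forced exploration can repair an under-exploring Thompson sampler. Fan and Glynn [9] show that underestimating the variance gives optimized UCB rules polynomial regret. None of these works identifies the optimal assisted regret for finite $n>1$. The only lower bound we know for it is the $\log^2T$ that holds even with visible rewards [10].

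We make three contributions: 1) we prove a lower bound with exponent $p=(\sqrt n+\sqrt{n-1})^2$ for every robot; 2) we give an explicit robot that attains the optimal exponent, knowing only an upper bound on $n$; and 3) we locate the threshold $n=9/8$ at which hiding the rewards starts to raise the exponent. *Over long horizons, each additional particle makes the human strictly harder to help.*

## II. A Family of Thompson Samplers

### A. The Gaussian Assistive Bandit

There are $N\ge2$ arms with independent means $\theta_i\sim\mathcal N(0,1)$. Round $t$ has three steps:

1. The human suggests an arm $h_t$.
2. The robot pulls an arm $a_t$, chosen as a function of $h_1,\dots,h_t$ and an independent random seed.
3. The human observes $a_t$ and a reward drawn from $\mathcal N(\theta_{a_t},1)$.

With $\Delta_i=\max_l\theta_l-\theta_i$, the Bayesian regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_{a_t}$. A robot is *horizon-free* if its policy does not depend on $T$. We write $\mathcal F_t$ for the seed together with all suggestions, pulls and rewards before round $t$.

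The *precision* $k_i(t)$ is one plus the number of pulls of arm $i$ before round $t$. At precision $k$, the human's posterior for $\theta_i$ is $\mathcal N(M_i(k),1/k)$. We draw all rewards in advance, so that $M_i(k)$ is defined for every $k\ge1$. Computing covariances gives two descriptions:

- $M_i(k)$ is a standard Brownian motion at time $1-1/k$, and $\theta_i$ is its value at time $1$.
- $S_i(k)=k(\theta_i-M_i(k))$ is a random walk with standard normal steps.

Given the history at a stopping time, the unobserved increments of the $M_i$ keep their original independent laws.

### B. The $n$-Particle Human

The human averages $n$ posterior samples for each arm and suggests the largest average. Equivalently,
$$h_t=\arg\max_i\Big\{M_i(k_i(t))+\frac{Z_{i,t}}{\sqrt{n\,k_i(t)}}\Big\},$$
with independent standard normal $Z_{i,t}$. This makes sense for any real $n\ge1$, and $n=1$ is Thompson sampling. In terms of the current means and precisions, for $l\ne1$,
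$$\Pr(h_t=l\mid\mathcal F_t)\le\exp\Big(-\frac{n\,(M_1-M_l)_+^2}{2(1/k_1+1/k_l)}\Big).\tag{1}$$

Fix $n>1$ and put
$$p=(\sqrt n+\sqrt{n-1})^2,\qquad \alpha=\frac1{2p},\qquad q=\frac12+\alpha,\qquad\gamma=\frac12-\alpha .$$
Since $(p+1)^2=4np$,
$$q^2=2n\alpha,\qquad\gamma^2=2(n-1)\alpha.\tag{2}$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n$ and $N$.

### C. Gaussian Tools

We use three standard facts.

- **Shifts.** Let $X$ have independent centered normal coordinates with variances $v_r$, and let $\mathcal K=-\mathcal K$. Then $\Pr(X\in\mathcal K+u)\ge e^{-I/2}\Pr(X\in\mathcal K)$, where $I=\sum_ru_r^2/v_r$. This follows by averaging the likelihood ratio at $x$ and $-x$.
- **Correlation** [11]. Under a centered Gaussian law, any two closed symmetric convex sets satisfy $\Pr(\mathcal K\cap\mathcal K')\ge\Pr(\mathcal K)\Pr(\mathcal K')$.
- **Borell–TIS** [12]. If the supremum of a countable centered Gaussian family with variances at most $v$ is almost surely finite, it exceeds its mean by $x>0$ with probability at most $e^{-x^2/2v}$.

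## III. Theoretical Results

### A. The Optimal Regret

**Theorem 1.** *Let $N\ge2$ and $n>1$.*

*(a) There is a horizon-free robot such that, for all large $T$,*
$$R(T)\le C\cdot\begin{cases}\log^2T,&n<9/8,\\ \log^2T\,\log\log T,&n=9/8,\\ \log^pT,&n>9/8.\end{cases}$$
*The same robot satisfies this bound with every $n'$-particle human, $1\le n'\le n$.*

*(b) For all large $T$, every robot, even one that knows $T$ and $n$, has*
$$R(T)\ge c\max\Big\{\log^2T,\ \frac{\log^pT}{(\log\log T)^{p-1}}\Big\}.$$

*(c) No horizon-free robot has $R(T)=o(\log^pT)$.*

Note that $p=2$ exactly when $n=9/8$. For $n=2,3,10$, the exponent is about $5.83$, $9.90$ and $37.97$.

Informally, the exponent arises as follows. If an arm goes unsuggested for $t$ rounds, the robot learns only that it trails by about $z=\sqrt{(2/n)\log t}$ posterior standard deviations or more. That leaves an error probability of $t^{-1/n}$, whereas the robot needs about $1/t$. The missing evidence must come from the human's silence at all *earlier* precisions. Suppose the robot explores so that $z$ grows like $k^\alpha$. A best arm then stays hidden only if its walk $S(k)$ remains above a multiple of $k^q$. This has probability about $\exp(-\frac{q^2}{2\alpha}\cdot\frac{z^2}2)$, which equals $1/t$ exactly when (2) holds.

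We prove (b) and (c) in this section and (a) in Section IV.

### B. Two Baselines

First, the human needs help. The mechanism is the one identified for UCB in [9].

**Proposition 2.** *If $a_t=h_t$ for all $t$, then $R(T)\ge T^{1-1/n-o(1)}$.*

*Proof.* Fix an integer $K\ge2$ and let $x^2=2(K+2)\log T/(nK^2)$. Consider the event that $|M_l(k)|\le1$ for all $k$ and all $l\neq2$, that $M_2(K)\in[-x-2,-x-1]$, and that $\theta_2\ge2$. Its probability is
$$\exp\Big(-(1+o(1))\frac{x^2K^2}{2(K-1)}\Big)=T^{-\frac{K+2}{n(K-1)}-o(1)}.$$
While $k_2\le K$, some other arm has precision at least $K^2$ in all but boundedly many rounds. On the event, (1) therefore bounds the probability that arm 2 is suggested at precision $K$ by $o(1)+T\cdot T^{-(K+2)/(K+1)}=o(1)$. If it is not, the regret is at least $T-K$. Now take $K$ large. ∎

Second, no robot can beat a learner who sees the rewards. We include a proof of the rate due to Lai [10] for our prior.

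**Proposition 3.** *Every bandit policy has $R(T)\ge c\log^2T$ for large $T$.*

*Proof.* Let $\theta_1\in[0,1]$, $\theta_2=\theta_1-\Delta$ with $\Delta\in[T^{-1/4},1]$, and $\theta_l\in[-2,-1]$ for $l\ge3$. Let $\theta'$ replace $\theta_2$ by $\theta_1+\Delta$. Let $x$ be the expected number of pulls of arm 2 under $\theta$. By the Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ [13], the regrets at $\theta$ and $\theta'$ sum to at least
$$\max\{\Delta x,\ \tfrac14T\Delta e^{-2\Delta^2x}\}\ge c\,(\log T)/\Delta.$$
The prior density is bounded below on these parameters. Integrating gives the claim. ∎

### C. Hardness of Assisting a Decisive Human

Let $\omega(t)=(1+\log t)^{-p-2}$ and $\Xi=\sum_{t\le T}\omega(t)\Delta_{a_t}$.

**Proposition 4.** *There are constants $B_0,C,c$ such that, if $B\ge B_0$, $\log T\ge C\log B$ and $\mathbb E\,\Xi\le B$, then*
$$R(T)\ge c\,(\log T)^p/(\log B)^{p-1}.$$

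*Proof.* Choose $0<\varepsilon<\min\{1/20,n-1\}$ with
$$\frac{n(1-5\varepsilon)^2(1-\varepsilon)}{(1+\varepsilon)(1+3\varepsilon)^2}\ge1+\varepsilon.$$
Put $\delta_1=0$, $\delta_2=1$ and $\delta_l=1/\varepsilon$ for $l\ge3$. The event
$$\mathcal G=\{|M_l(k)+\delta_l|\le\varepsilon\text{ for all }l\text{ and all }k\ge2\}$$
has probability $c_0>0$. Let $\lambda=2+1/\varepsilon$, and choose an integer $\Gamma$ with $\lambda\Gamma^{-\gamma}\le\varepsilon$. Set $t_1=\lceil B^{4/\varepsilon}\rceil$ and $k_0=\lceil32\log t_1\rceil$. Throughout, $B_0$ is as large as needed.

**Step 1: the robot must explore.** Call a schedule of precisions *regular* if, for all $t\in[t_1,T]$ and $l\ne1$,
$$\frac{2(1-\varepsilon)\log t}{(\delta_l+3\varepsilon)^2}\le k_l(t)\le\sqrt t.\tag{3}$$
This implies $k_1(t)\ge t/2$. The left inequality is a pathwise form of the Lai–Robbins bound [14].

Let $G_t=\mathbb E[\max_l\theta_l\mid\mathcal F_t]-\max_lM_l(k_l(t))\ge0$ and $\Xi'=\sum_{t\le T}\omega(t)G_t$. Then $\mathbb E\,\Xi'\le\mathbb E\,\Xi$, so $\max(\Xi,\Xi')\le B^2$ except with probability $2/B$. We show that this bound and $\mathcal G$ imply regularity.

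On $\mathcal G$, the bound on $\Xi$ gives $(k_l(t)-1)\omega(t)/2\le B^2\le t^{\varepsilon/2}$, and the right side of (3) follows. For the left side, let $\psi(z)=\mathbb E(Z-z)_+$ with $Z$ standard normal. Jensen's inequality in the coordinates other than $l$ gives
$$G_t\ge k_l^{-1/2}\,\psi\Big(\sqrt{k_l}\,\big|\max_{j\ne l}M_j-M_l\big|\Big).$$
On $\mathcal G$ the absolute value is at most $\delta_l+2\varepsilon$, even if some arms are unpulled. Hence $G_t\ge c\,e^{-k_l(t)(\delta_l+3\varepsilon)^2/2}$. Both this bound and $\omega$ are nonincreasing in $t$, so
$$c\,t\,\omega(t)\,e^{-k_l(t)(\delta_l+3\varepsilon)^2/2}\le\Xi'\le t^{\varepsilon/2}.$$
This gives the left side of (3).

**Step 2: exploration silences the human.** Let $s$ be the first round with $k_1(s)\ge\Gamma k_0$ and $k_l(s)\ge k_0$ for all $l\ne1$. A regular schedule has $s\le T$, because $\log T\ge C\log B$.

Call arm $l\ne1$ *far* if currently $M_1-M_l\ge(1-5\varepsilon)\delta_l$. Consider a round $t\ge s$ such that either $t<t_1$ or (3) holds at $t$. By (1), a far arm is suggested with conditional probability at most
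$$\pi_t=\begin{cases}t_1^{-2},&t<t_1,\\ t^{-1-\varepsilon},&t\ge t_1.\end{cases}$$
We have $N\sum_t\pi_t\le c_0/4$, and on $\mathcal G$ all arms $l\ne1$ are far from round $s$ on. Using Markov's inequality once more, the following hold together with probability at least $c_0/2$:
$$\mathcal G,\qquad\text{regularity},\qquad h_t=1\text{ for all }t\in[s,T],\qquad\mathbb E[\Xi\mid\mathcal F_s]\le B^2.\tag{4}$$

Let $k^\circ_l(t)$ be the *silent schedule*, the one the robot produces if all suggestions from round $s$ on are arm 1. It is $\mathcal F_s$-measurable. Fix a history up to $s\le T$ for which $k^\circ$ is regular, $|M_l(k_l(s))+\delta_l|\le\varepsilon$ for all $l$, and $\mathbb E[\Xi\mid\mathcal F_s]\le B^2$. Event (4) implies these conditions. Steps 3 to 5 are conditional on this history.

**Step 3: a constraint on the silent schedule.** Let $i=a_{s-1}$ if $a_{s-1}\ne1$, and $i=2$ otherwise. Put $\sigma_t=1/k_1^\circ(t)+1/k_i^\circ(t)$. Arm $a_{s-1}$ has just reached its threshold, so $1/(\Gamma k_0)\le\sigma_s\le2/k_0$. With $\rho=(6n+6)/\gamma$, define
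$$y(\sigma)=\lambda\sigma_s^{-\gamma}\sigma^{-\alpha},\qquad y_t=y(\sigma_t),\qquad z_t=y_t-\rho-3 .$$
The sequence $y_t$ is nondecreasing, $y_s^2\ge k_0$, and
$$y_t^{2p}=\lambda^{2p}\sigma_s^{1-p}/\sigma_t\ge1/\sigma_t.\tag{5}$$
We claim that
$$\log t\le nz_t^2/2\qquad\text{for all }t\in[s,T].\tag{6}$$
Suppose that $\tau$ is the first round at which this fails. Then $\tau>t_1$, since $z_s^2/2\ge k_0/8$. We will construct rewards under which the human suggests only arm 1 until $\tau$, although arm $i$ is better.

**Step 4: the misleading event.** For $s\le t\le\tau$, let $X_l(t)=M_l(k_l^\circ(t))-M_l(k_l(s))$ and $X=X_1-X_i$. Let $D=M_1(k_1(s))-M_i(k_i(s))$ and $Y=\theta_1-\theta_i-D-X(\tau)$. The increments of the $X_l$, together with $Y$, are independent centered normals. The increment of $X$ in round $t$ has variance $\sigma_t-\sigma_{t+1}$, and $Y$ has variance $\sigma_\tau$.

Let $\mathcal K$ be the intersection of the two symmetric convex sets
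$$\{|X_l(t)|\le\varepsilon\ \ \forall l,t\}\quad\text{and}\quad\{|X(t)|\le\sqrt{\sigma_t}\ \ \forall t,\ \ |X(\tau)+Y|\le\sqrt{\sigma_\tau}\}.$$
The first has probability at least $1/2$, because each $X_l$ is a martingale of variance at most $1/k_0$.

For the second, view $X(t)$ as a Brownian motion at time $\sigma_s-\sigma_t$. Split $[0,\sigma_s]$ into blocks on which the remaining time $v$ halves, with one last block once $v\le\sigma_\tau$. Started within $\sqrt v/4$ of zero, the motion has probability at least $c$ of staying within $\sqrt v/2$ during the block and ending within $\sqrt{v/2}/4$. There are at most $2+\log_2(\sigma_s/\sigma_\tau)$ blocks. The correlation inequality and (5) now give $\Pr(\mathcal K)\ge c\,y_\tau^{-C}$.

On $(0,\sigma_s]$, let $g(\sigma)=(y(\sigma)-\rho)\sqrt\sigma$ and $d=\min(D,g)$. Then $g'=(\gamma y-\rho/2)/\sqrt\sigma>0$ and $d(\sigma_s)=D$. Translate $\mathcal K$ to a set $\mathcal K'$ as follows:

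- If the silent schedule pulls arm 1 in round $t$, lower that arm's increment by $d(\sigma_t)-d(\sigma_{t+1})$.
- If it pulls arm $i$, raise that arm's increment by $d(\sigma_t)-d(\sigma_{t+1})$.
- Lower $Y$ by $d(\sigma_\tau)+2\sqrt{\sigma_\tau}$.

We bound the cost $I$ of this shift using Cauchy–Schwarz, the inequality $(\gamma y-\rho/2)^2\le\gamma y(\gamma y-\rho/2)$, and (2):
$$\begin{aligned}I&\le\int_{\sigma_\tau}^{\sigma_s}g'^2\,d\sigma+(y_\tau-\rho+2)^2\\&\le\frac1\alpha\int_{y_s}^{y_\tau}\Big(\gamma^2y-\frac{\gamma\rho}2\Big)dy+(y_\tau-\rho+2)^2\\&\le(n-1)y_\tau^2-\frac{\gamma\rho}{2\alpha}y_\tau-\frac{n-1}2y_s^2+(y_\tau-\rho+2)^2.\end{aligned}$$
By (2), $\gamma/(2\alpha)-2(n-1)=\gamma$. Expanding the squares gives
$$nz_\tau^2-I\ge(\gamma\rho-6n-4)y_\tau+\tfrac{n-1}2y_s^2\ge2y_\tau+6\log B.\tag{7}$$

**Step 5: the robot does not notice.** On $\mathcal K'$ we have $\theta_i-\theta_1\ge\sqrt{\sigma_\tau}$.

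Every arm $l\notin\{1,i\}$ stays far along the silent schedule. Indeed, if $a_{s-1}=1$, then arm 1 is shifted down by at most $D\le1+2\varepsilon$, while $\delta_l=1/\varepsilon$. Otherwise $\sigma_s\ge1/k_0$, and the intervals $[\sigma_{t+1},\sigma_t]$ belonging to pulls of arm 1 have total length at most $1/(\Gamma k_0)$. Since $d'$ is bounded by the decreasing function $\gamma y/\sqrt\sigma$, arm 1 is shifted down by at most
$$\int_0^{1/(\Gamma k_0)}\frac{\gamma y(\sigma)}{\sqrt\sigma}\,d\sigma\le\lambda\Gamma^{-\gamma}\le\varepsilon.$$

Arm $i$ trails arm 1 by at least $d(\sigma_t)-\sqrt{\sigma_t}$. If $d(\sigma_t)=D$, it is far. Otherwise it trails by at least $(z_t+2)\sqrt{\sigma_t}$. For $t<\tau$, (1) and (6) then bound its probability of being suggested by
$$t^{-1}e^{-2nz_t}\le e^{-z_s}\,t^{-1}e^{-\sqrt{\log t}}.$$
These bounds sum to at most $1/4$.

So, given rewards in $\mathcal K'$, the robot follows the silent schedule up to $\tau$ with probability at least $1/2$. It has then pulled the suboptimal arm 1 at least $\tau/3$ times. We have $\tau>e^{nz_\tau^2/2}$, and $t\omega(t)$ is increasing for large $t$. The shift inequality, (5) and (7) yield
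$$B^2\ge\mathbb E[\Xi\mid\mathcal F_s]\ge c\,\Pr(\mathcal K)\,e^{-I/2}\,\tau\omega(\tau)\sqrt{\sigma_\tau}\ge c\,y_\tau^{-C}e^{y_\tau}B^3 .$$
This is false for large $B$, which proves (6).

**Step 6: conclusion.** Combining (5) and (6) at $t=T$ gives
$$k_i^\circ(T)\ge1/\sigma_T\ge c\,\sigma_s^{p-1}\log^pT\ge c\,(\log T)^p/(\log B)^{p-1}.$$
On event (4), the silent schedule is the actual schedule and $\Delta_i\ge1/2$. ∎

*Proof of Theorem 1(b) and (c).* For (b), either $R(T)>\log^pT$, or Proposition 4 applies with $B=\log^pT$. Proposition 3 supplies the other term. For (c), suppose that a horizon-free robot has $R(T)=O(\log^pT)$. Summing over dyadic intervals shows that $\mathbb E\,\Xi$ is bounded uniformly in $T$. Proposition 4 with a fixed $B$ then gives $\liminf R(T)/\log^pT>0$. ∎

In words, a robot with low regret has to explore more than the human would. That extra exploration makes the human so confident that the suggestions stop varying.

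## IV. An Algorithm for Assisting a Decisive Human

### A. The Robot

Our robot alternates between pulling an arm and waiting to see whether the human asks for it. It uses a constant $\beta\ge3$ and an integer $\Lambda\ge2\beta$, both chosen in Lemma 7. For integers $\kappa\ge1$ and $m\ge b$, define
$$b=b(\kappa)=\big\lceil\beta\sqrt{1+\log\kappa}\,\big\rceil,\qquad K_{\kappa,m}=\big\lceil\Lambda\kappa\,(m/b)^{2p}\big\rceil,\qquad W_{\kappa,m}=\big\lceil e^{n(m+b)^2/2}\big\rceil .$$
Since $\Lambda\kappa\ge b$, consecutive values of $\Lambda\kappa(m/b)^{2p}$ differ by at least $2$.

> **Algorithm 1: Pull and Rest**
>
> Each arm has a *mark* $\kappa$, initially $1$, and runs the following program. For $m=b(\kappa),b(\kappa)+1,\dots$:
>
> - be *due* until the arm's precision reaches $K_{\kappa,m}$;
> - then *rest* for $W_{\kappa,m}$ rounds. We call this rest $(\kappa,m)$.
>
> In each round $t$:
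>
> 1. Pull a due arm of least precision, breaking ties by index.
> 2. Set the mark of arm $h_t$ to its current precision and restart its program.

The arm suggested in the previous round is always due, so the rule is well defined. The pull $a_t$ is $\mathcal F_t$-measurable. An arm rests at most once at each precision, starting in the first round in which it has that precision. It *completes* a rest if it is not suggested in any round of that rest.

We use two counting facts, valid for every $x\ge1$.

- **(F1)** There are at most $Nx$ rounds in which some due arm has precision at most $x$. Each such round pulls an arm of precision at most $x$.
- **(F2)** There are at most $N(1+\log x)$ rounds in which the suggested arm is resting and has precision at most $x$. After such a round, that arm's precision at least quadruples before it rests again.

Throughout this section, the human may have any parameter $n'\in[1,n]$.

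### B. What Silence Reveals

Let
$$\zeta(K)=\sqrt K\,\max_l\sup_{k\ge K}|\theta_l-M_l(k)|.$$
The reflection principle gives $\Pr(\zeta(K)>x)\le2Ne^{-x^2/2}$.

Call round $t$ *$x$-lucky* for arm $j$ if $Z_{j,t}\ge\sqrt n\,x$ and $Z_{l,t}\le0$ for all $l\ne j$. For $x\ge 0$, this has probability at least $c\,e^{-nx^2/2}/(1+x)$. Along rounds selected by an $\mathcal F_t$-measurable rule, the indicators of luck are i.i.d. (If the selection is finite, we extend it with independent copies.) Suppose that in an $x$-lucky round the human suggests an arm other than $j$, with precision at least $K$. Since $n'\le n$,
$$\frac x{\sqrt{k_j(t)}}\le\theta_j-M_j(k_j(t))+\Delta_j+\frac{\zeta(K)}{\sqrt K}.\tag{8}$$

The first lemma covers the period before an arm's first rest. The second covers the rests.

**Lemma 5.** *Fix an integer $J\ge1$ and let $x=\sqrt{(\log\kappa)/n}$. Consider the event that $2^J\sqrt\kappa\,\Delta_j\le x/5$ and that arm $j$ is pulled from precision $\kappa$ to $4^J\kappa$ without being suggested. Its probability is at most $C_J\kappa^{-J/(200n)}$.*

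*Proof.* We may assume that $\kappa$ is large. Let $K=4^r\kappa$ with $0\le r<J$. Consider the $K$ rounds in which $j$ is pulled at precisions $K,\dots,2K-1$. The number of $x$-lucky rounds among them is binomial with mean at least $c\sqrt\kappa/(1+x)$. It exceeds $N(1+\log K)$ except with probability $e^{-\kappa^{1/3}}$.

In these rounds every due arm has precision at least $K$. By (F2), the arm suggested in some lucky round therefore has precision at least $K$. Then (8) gives $x/\sqrt2\le x/5+2\zeta(K)$, so $\zeta(K)\ge x/4$.

The sum $\sum_{r<J}\zeta(4^r\kappa)$ has mean at most $CJ$. It is a supremum of centered Gaussian variables. Their variances are at most $\sum_{r,r'}2^{-|r-r'|}\le3J$, because $\theta_l-M_l(k)$ and $\theta_l-M_l(k')$ have covariance $1/\max(k,k')$. By Borell–TIS, the sum reaches $Jx/4$ with probability at most $e^{-J(x/4-C)^2/6}\le\kappa^{-J/(200n)}$. ∎

**Lemma 6.** *Let $K=K_{\kappa,m}$ and $z=m+b$. Outside an event of probability at most $C_{\beta,\Lambda}\exp(-e^{z/2})$, if arm $j$ completes rest $(\kappa,m)$, then*
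$$S_j(K)/\sqrt K\ge z-2-\Delta_j\sqrt K.$$

*Proof.* We may assume that $z$ is large. Write $W=W_{\kappa,m}$. Since $\log\kappa\le z^2/16$, we have $K\le CW^{1/4}$. Hence $\zeta(\sqrt W)/W^{1/4}\le1/\sqrt K$, except with probability $2N\exp(-cW^{1/4})$.

Call a round *clear* if every due arm has precision greater than $\sqrt W$. By (F1), a completed rest contains the first $\lfloor W/2\rfloor$ clear rounds after $j$ reaches precision $K$. The number of $(z-1)$-lucky rounds among these is binomial with mean at least $c\,e^{nz}/z$. It exceeds $N(1+\log W)$ except with probability $\exp(-c\,e^{nz}/z)$. By (F2), the arm suggested in one of these lucky rounds has precision at least $\sqrt W$. Now apply (8). ∎

### C. Good Arms Rarely Rest

Call rest $(\kappa,m)$ of arm $j$ *premature* if $\Delta_j\sqrt{K_{\kappa,m}}\le60\sqrt n\,m$. Every rest of the best arm is premature.

**Lemma 7.** *There are $c_1>0$, $\beta$ and $\Lambda$, with $c_1\beta^2\ge8$, such that for all $j,\kappa,m$:*

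*(i) $\Pr(j\text{ starts rest }(\kappa,m)\text{ and it is premature})\le Ce^{-c_1bm}$;*

*(ii) $\Pr(j\text{ starts rest }(\kappa,m)\text{ and }\Delta_j=0)\le Ce^{-c_1bm}/W_{\kappa,m}$.*

*Proof.* We choose a constant $\nu\ge4$, and then $c_1,\beta,J,\Lambda$, in that order. Write $K_l=K_{\kappa,l}$.

**Part (i) when $m>\nu b$.** Require $\nu^{p-1}\ge200\sqrt n$, and let $l=\lfloor m/\nu\rfloor\ge b$. The arm has completed rest $(\kappa,l)$. Prematurity gives
$$\Delta_j\sqrt{K_l}\le60\sqrt{2n}\,m\,(l/m)^p\le l/2.$$
Outside the exceptional event of Lemma 6, we get $S_j(K_l)/\sqrt{K_l}\ge l/2$. The total probability is at most $Ce^{-l^2/8}\le Ce^{-bm/(32\nu)}$.

**Part (ii) when $m>\nu b$.** Let $l_0=\max(b,\lceil\sqrt m\,\rceil)$, and define
$$u(k)=b\Big(\frac k{\Lambda\kappa}\Big)^\alpha,\qquad f(k)=(u(k)+b-3)\sqrt k .$$
The function $f$ is increasing and concave, and $l\le u(K_l)\le l+1$. By Lemma 6,
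$$S_j(K_l)\ge f(K_l)\qquad\text{for all }l_0\le l<m,\tag{9}$$
outside events of total probability at most $C\sum_{l\ge\sqrt m}\exp(-e^{l/2})$. This is $O(e^{-am^2})$ for every fixed $a$, so it is negligible in (ii).

Let $w_1\ge w_2\ge\dots\ge0$ be the slopes of $f$ between consecutive points of $0,K_{l_0},\dots,K_{m-1}$. Let $I$ be the sum of $w_r^2$ times the length of the $r$th interval. The sum of $w_r$ times the increment of $S_j$ on the $r$th interval is $\mathcal N(0,I)$. Summation by parts shows that (9) forces this sum to be at least $I$. So (9) has probability at most $e^{-I/2}$.

We now bound $I$ from below. The constants $C_n$ here depend only on $n$. We have $\sqrt k\,f'(k)=qu(k)+(b-3)/2$, which is increasing, and $K_{l+1}/K_l\le1+C_n/l$. The interval $[K_l,K_{l+1}]$ therefore contributes at least
$$f'(K_{l+1})^2(K_{l+1}-K_l)\ge\frac{K_l}{K_{l+1}}\int_{K_l}^{K_{l+1}}f'^2\ge\int_{K_l}^{K_{l+1}}f'^2-C_n,$$
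where the last step holds because the integral is at most $C_nl$. Using $dk/k=du/(\alpha u)$, (2), and $l_0\le b+\sqrt m+1$, we obtain
$$I\ge\frac1\alpha\int_{l_0+1}^{m-1}\big(q^2u+q(b-3)\big)\,du-C_nm\ge nm^2+\frac{2n}q\,bm-C_n(m+b^2).$$
Let $\eta=n(1/q-1)>0$. Since $b^2<bm/\nu$ and $m\le bm/\beta$, all sufficiently large $\nu$ and $\beta$ give
$$I\ge n(m+b)^2+\eta\,bm.$$
Fix such a $\nu$, put $c_1=\min\{\eta/2,1/(32\nu)\}$, and fix such a $\beta$ with $c_1\beta^2\ge8$. Both parts now hold for $m>\nu b$.

**Both parts when $m\le\nu b$.** Here $W_{\kappa,m}e^{c_1bm}\le C\kappa^r$, where $r$ depends only on $n,\nu,\beta$. Choose $J\ge200nr$ and $\sqrt\Lambda\ge900\,n\beta\,2^J$. For $\kappa\ge3$, prematurity implies
$$2^J\sqrt\kappa\,\Delta_j\le\frac{2^J\cdot60\sqrt n\,b}{\sqrt\Lambda}\le\frac15\sqrt{\frac{\log\kappa}n}.$$
An arm that starts the rest has gone unsuggested from precision $\kappa$ to $\Lambda\kappa\ge4^J\kappa$. By Lemma 5, the probability is at most $C\kappa^{-r}$. The finitely many pairs with $\kappa<3$ are absorbed in $C$. ∎

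### D. The Regret of the Team

*Proof of Theorem 1(a).* Let $j^*$ be the best arm. We use three random quantities, none of which depends on $T$. The last two are $0$ if no such precision exists.

- $Q$ is the total number of rounds in which $j^*$ rests.
- $U_i$ is the largest precision at which arm $i$ starts a premature rest.
- $V_i$ is the largest $k$ for which either $\zeta(\lceil k/2\rceil)>4\sqrt{\log2k}$, or, for some $v$, the $v$th round with $k_i(t)=k$ has $\max_l|Z_{l,t}|>4\sqrt{\log2kv}$.

**Moments.** Each $k$ meets the condition defining $V_i$ with probability at most $Ck^{-8}$, so $\mathbb EV_i^2\le C$. Since $e^{-c_1bm}\le\kappa^{-4}e^{-c_1m/2}$ and $K_{\kappa,m}\le C\kappa m^{2p}$, Lemma 7(i) gives $\mathbb EU_i^2\le C$.

The variable $\Delta_i$ has Gaussian tails. Truncating it at a large multiple of $m$ shows that its expectation over the event in Lemma 7(ii) is at most $Cm\,e^{-c_1bm}/W_{\kappa,m}$. Multiplying by $W_{\kappa,m}$ and summing over $j,\kappa,m$ gives $\mathbb E[\Delta_iQ]\le C$. Thus
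$$\mathbb E[\Delta_i(1+Q+U_i+V_i)]\le C.\tag{10}$$

**Marks of suboptimal arms.** Suppose that $i\ne j^*$ is suggested in the $v$th round in which it has precision $k$, where $k>\max(U_i,V_i,2Q+2)$.

While $j^*$ is due, arm $i$ is pulled only if $k_i\le k_{j^*}$. So $k_i\le k_{j^*}+Q+1$ at all times, and in this round $k_{j^*}\ge k/2$. Comparing the two arms' scores and using $n'\ge1$, we find
$$\Delta_i\sqrt k\le16\sqrt2\,\sqrt{\log2kv}.\tag{11}$$

Suppose that $v>2Nk$. By (F1), arm $i$ has started a rest $(\kappa,m)$ at precision $k$, of length $W\ge v-Nk\ge v/2\ge2k$. Then $\log2kv\le\log2W^2\le5nm^2$, and (11) makes this rest premature. That contradicts $k>U_i$.

Hence $v\le2Nk$, and (11) gives $k+1\le L(\Delta_i)$, where
$$L(\Delta)=C\big(1+\Delta^{-2}\log(e+1/\Delta)\big).$$
Every mark of arm $i$ is therefore at most $\max\{U_i+1,\,V_i+1,\,2Q+3,\,L(\Delta_i)\}$.

**Pulls.** Suppose that arm $i$ is pulled by round $T$, with mark $\kappa\le T$ and in stage $m$. Either $m=b$, or the arm has completed rest $(\kappa,m-1)$, which forces $m^2\le2\log T$. In both cases its precision after the pull is at most
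$$K_{\kappa,m}\le C\,F(\kappa)\log^pT,\qquad\text{where }F(x)=\frac x{(p+\log x)^p}.$$
On $[1,\infty)$, the function $F$ is increasing and $F(x)\le x$. With (10), this gives
$$R(T)\le C\log^pT\,\Big(1+\sum_i\mathbb E\big[\Delta_i\,F(\min\{T,L(\Delta_i)\});\ \Delta_i>0\big]\Big).$$
The gap $\Delta_i$ has a bounded density on $(0,\infty)$. Gaps below $1/T$ or above $1$ contribute $O(1)$ to the expectation. Therefore
$$R(T)\le C\log^pT\,\Big(1+\int_{1/T}^1\frac{d\Delta}{\Delta\,(\log(e/\Delta))^{p-1}}\Big).$$
The integral is $O(\log^{2-p}T)$ for $p<2$, $O(\log\log T)$ for $p=2$, and $O(1)$ for $p>2$. ∎

The last integral explains the threshold. When $n<9/8$, the regret is dominated by near-ties between arms, which are costly even with visible rewards. When $n>9/8$, it is dominated by clearly inferior arms that the human has stopped mentioning.

## V. Discussion

### A. Summary

For every $n>1$, an $n$-particle Thompson sampler has polynomial Bayesian regret alone and polylogarithmic regret with assistance. The optimal exponent of $\log T$ is $\max\{2,(\sqrt n+\sqrt{n-1})^2\}$. One robot serves all humans with parameter in $[1,n]$, at the best exponent possible for that class. This gives an instance of the classes of jointly assistable learners that [1] proposed to look for.

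### B. Limitations and Future Work

*1) Remaining factors.* When $n>9/8$ and the horizon is known, our bounds differ by a factor of $(\log\log T)^{p-1}$. At $n=9/8$, they differ by $\log\log T$.

*2) Short horizons and other rewards.* Our results are asymptotic, the constants are large, and we ran no experiments. They are compatible with the horizon-50 observations in [1]. Our proofs also rely on Gaussian rewards and a Gaussian prior. We make no claim for the Beta-Bernoulli model, where means close to $0$ or $1$ may change the rate.

### C. Closing Remarks

A person who errs only in being too decisive can be helped a great deal. The cost of that help depends on how quickly they stop voicing their doubts.
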